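# HOW MANY CONSTRAINTS MAKE THE KKT CONDITION EQUIVALENT TO STRONG STATIONARITY UNDER SECOND-ORDER CONE AND SEMIDEFINITE COMPLEMENTARITY?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order cone complementarity constraint can be written as two cone constraints and one inner product constraint. Ye and Zhou showed that the resulting Karush–Kuhn–Tucker (KKT) condition is equivalent to strong stationarity for cones of dimension at most 2, but not in general. We ask how many continuously differentiable scalar equalities or inequalities in the two complementary vectors must replace the inner product for the equivalence to hold for all problem data. For one second-order cone of dimension $m$, the answer is $m-1$ if $m=2,3,5,9$, and $m$ otherwise. For real positive semidefinite matrices of order $n$, it is $n(n-1)/2+1$. If the equivalence is required only at strictly complementary points, the answer for any symmetric cone is one plus the least number of vector fields spanning all tangent spaces of its manifold of idempotents. We evaluate this for every product of second-order cones. Without strict complementarity we give bounds for such products, which coincide when at most one dimension lies outside $\{1,2,3,5,9\}$.

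**Key words.** second-order cone complementarity constraints, semidefinite complementarity constraints, KKT conditions, S-stationary conditions, parallelizable spheres

## 1. Introduction.

Let $\mathcal K$ be a symmetric cone in a Euclidean space $E\ne\{0\}$, with complementarity set
$$\Omega:=\{(x,y)\in\mathcal K\times\mathcal K\mid\langle x,y\rangle=0\}.$$
Our subject is the program

$$\text{(MP)}\qquad\min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad (G(z),H(z))\in\Omega,$$

with $C^1$ data. The main cases are products of second-order cones
$$\mathcal K^m:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}\mid x_1\ge\|x_2\|\}$$
and the cone $\mathcal S^n_+$ of real positive semidefinite matrices.

The classical formulation of (MP) as a smooth conic program keeps $G(z),H(z)\in\mathcal K$ and adds the single constraint $\langle G(z),H(z)\rangle\le0$. For the nonnegative orthant, its KKT condition is equivalent to strong (S) stationarity [5]. Ye and Zhou [18, Corollary 7.4 and Example 1] extended this equivalence to second-order cones of dimension at most 2 and gave a counterexample in dimension 3. The semidefinite case was studied by Ding, Sun, and Ye [3], and general nonpolyhedric cones by Wachsmuth [17]. The classical formulation is still used in algorithms; see, e.g., [11].

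The equivalence can be recovered with more constraints. Zhu, Zhang, Zhou, and Yang [19] obtained it for second-order cones by imposing the Jordan product equation $G(z)\circ H(z)=0$, which has $m$ components for $\mathcal K^m$. Thus the classical constraint fails and $m$ constraints suffice. We know of no earlier work on the least sufficient number. The Lyapunov rank [6, 15] is a related but different quantity: it is the largest number of independent bilinear relations valid on $\Omega$.

We allow any description of $\Omega$ that consists of $x,y\in\mathcal K$ and finitely many $C^1$ scalar equalities or inequalities in $(x,y)$. The description may not depend on the problem data or use auxiliary variables. Let $\rho(\mathcal K)$ be the least number of scalar constraints for which the KKT and S-stationary conditions agree for all data. Let $\rho_0(\mathcal K)$ be the corresponding number when agreement is required only at strictly complementary points. Our results are the following.

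- For one second-order cone,
$$\rho(\mathcal K^m)=\rho_0(\mathcal K^m)=\begin{cases}m-1&\text{if }m\in\{2,3,5,9\},\\ m&\text{otherwise.}\end{cases}$$
In the four exceptional dimensions, an optimal description is the equation $x_1y_1+\overline{x_2}\,y_2=0$ over the reals, complex numbers, quaternions, or octonions. The first of these is the two-dimensional case of [18]. In every other dimension the formulation of [19] is optimal.
- For the semidefinite cone, $\rho(\mathcal S^n_+)=\rho_0(\mathcal S^n_+)=n(n-1)/2+1$. A dimension count gives only about half of this lower bound.
- For every symmetric cone, $\rho_0(\mathcal K)-1$ is the least number of vector fields spanning all tangent spaces of the manifold of idempotents.
- For $\mathcal K^{m_1}\times\cdots\times\mathcal K^{m_J}$, put $N:=\sum_i\max\{m_i-2,0\}$. We determine $\rho_0$, which is $N+1$ or $N+2$. We show that $\rho=N+1$ exactly when all $m_i\in\{1,2,3,5,9\}$, and that $\rho=N+2$ when just one $m_i$ lies outside this set. For general products we only bound $\rho$.
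- For these products, every description with at most $N$ constraints loses the KKT condition at the global minimizer for a nonempty open set of nearest point problems.

The topological facts that we use are classical [1, 7, 8, 9, 10], as is the idea of bounding a number of generators by means of a vector bundle [16]. Our contribution is to reduce the multiplier question to these facts and to give matching constructions.

Section 2 collects background, and section 3 defines the reformulations. Section 4 treats strictly complementary points. Sections 5 and 6 treat all points for second-order and semidefinite cones, respectively. Section 7 concerns open sets of problems.

We write $\widehat N_\Omega$ for the regular normal cone [14], and $N_{\mathcal K}(x)=-\mathcal K\cap x^\perp$ for the normal cone of $\mathcal K$. The partial derivative in $x$ is $D_x$, and $A^T$ is the adjoint of $A$. For a compact submanifold $M$, the tangent space at $c$ is $T_cM$ and $\exp_c:T_cM\to M$ is the exponential map. The unit sphere of $\mathbb R^{a+1}$ is $S^a$. For $x=(x_1,x_2)$ we put $\hat x:=(x_1,-x_2)$.

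## 2. Preliminaries.

### 2.1. Background on symmetric cones.

We use the following facts from [4]. The cone $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra $(E,\circ)$ with unit $e$, and $\langle x\circ y,t\rangle=\langle x,y\circ t\rangle$. For $\mathcal K^m$ the product is $x\circ y=(\langle x,y\rangle,\,x_1y_2+y_1x_2)$. For $\mathcal S^n_+$ it is $X\circ Y=(XY+YX)/2$. Multiplication by an element of $\operatorname{int}\mathcal K$ is positive definite.

An idempotent $c=c\circ c$ gives an orthogonal decomposition $E=E_1(c)\oplus E_{1/2}(c)\oplus E_0(c)$ into the eigenspaces of $t\mapsto c\circ t$. The spaces $E_1(c)$ and $E_0(c)$ are subalgebras whose product is zero.

We have $x\circ y=0$ on $\Omega$. Hence, at $p=(x,y)\in\Omega$, the gradient of $\langle t,x\circ y\rangle$ satisfies
$$n_p(t):=(t\circ y,\;t\circ x)\in\widehat N_\Omega(p)\qquad\forall t\in E.\tag{1}$$

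The map $(x,y)\mapsto\zeta:=x-y$ is a homeomorphism of $\Omega$ onto $E$. The point $p$ is *strictly complementary* if $x+y\in\operatorname{int}\mathcal K$, or equivalently if $\zeta$ is invertible. In that case
$$c=c(\zeta):=\tfrac12\big(e+\zeta\circ(\zeta^2)^{-1/2}\big)$$
is an idempotent depending smoothly on $\zeta$. Moreover, $x=c\circ\zeta$ is an interior point of $\mathcal K\cap E_1(c)$ relative to $E_1(c)$, and $y$ is an interior point of $\mathcal K\cap E_0(c)$ relative to $E_0(c)$.

**PROPOSITION 2.1.**

(a) *The set $\mathcal P$ of idempotents is a compact smooth submanifold, whose components may have different dimensions, and $T_c\mathcal P=E_{1/2}(c)$.*

(b) *Near a strictly complementary point $p$, the set $\Omega$ is a smooth manifold, and $\widehat N_\Omega(p)=n_p(E)$.*

*Proof.* (a) The map $a\mapsto c(2a-e)$ is a smooth retraction of a neighborhood onto the compact set $\mathcal P$, so $\mathcal P$ is a submanifold. Differentiating $c\circ c=c$ gives $T_c\mathcal P\subset E_{1/2}(c)$. For $\tau\in E_{1/2}(c)$ we have $(2c-e+2t\tau)^2=e+4t^2\tau^2$. The retraction therefore sends $c+t\tau$ to $c+t\tau+O(t^2)$, which gives the reverse inclusion.

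(b) Near $p$, the set $\Omega$ is a smooth graph over $\zeta$. Thus $\widehat N_\Omega(p)$ is a subspace of dimension $\dim E$. The map $n_p$ is injective because $x+y\in\operatorname{int}\mathcal K$, and (1) completes the proof. □

For $\mathcal K^m$ with $m\ge2$, the idempotents are $0$, $e$, and the points $\frac12(1,w)$ with $w\in S^{m-2}$. For $\mathcal S^n_+$ they are the orthogonal projections, so the components of $\mathcal P$ are Grassmannians. For a product of cones, $\mathcal P$ is the corresponding product.

### 2.2. Background on vector fields.

For a compact manifold $M$, let $s(M)$ be the least number of continuous vector fields that span $T_cM$ at every $c$. By approximation, the fields may be taken smooth. If $M$ is disconnected, $s(M)$ is the maximum over its components. Taking adjoints shows that $s(M)\le k$ if and only if there are injective linear maps $T_cM\to\mathbb R^k$ depending continuously on $c$.

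**PROPOSITION 2.2** (see [1, 8, 9]). *Let $M=S^{a_1}\times\cdots\times S^{a_l}$, where all $a_i\ge1$. Then $s(M)=\dim M$ if $l=0$, if $l=1$ and $a_1\in\{1,3,7\}$, or if $l\ge2$ and some $a_i$ is odd. Otherwise $s(M)=\dim M+1$.*

*Proof.* The equality $s(M)=\dim M$ says that $M$ is parallelizable. For $l=1$ this holds exactly when $a_1\in\{1,3,7\}$ [1, 9]. For $l\ge2$ it holds if some $a_i$ is odd [8], and otherwise it fails because the Euler characteristic is nonzero. Finally, $TS^a\oplus\mathbb R$ is trivial. Applying this to one factor at a time shows that $TM\oplus\mathbb R$ is trivial, so $s(M)\le\dim M+1$. □

## 3. Exact reformulations and the KKT condition.

As in [18], a feasible point $z^*$ of (MP) is *S-stationary* if the system
$$\begin{cases}\nabla f(z^*)+\nabla g(z^*)\lambda^g+\nabla h(z^*)\lambda^h+\nabla G(z^*)u+\nabla H(z^*)v=0,\\ \lambda^g\ge0,\quad\langle\lambda^g,g(z^*)\rangle=0\end{cases}\tag{2}$$
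has a solution with $(u,v)\in\widehat N_\Omega(G(z^*),H(z^*))$.

**DEFINITION 3.1** (exact reformulation). *A reformulation of size $r$ is a $C^1$ map $\Phi:E\times E\to\mathbb R^r$, together with a set $I\subset\{1,\dots,r\}$, such that*
$$\Omega=\{p\in\mathcal K\times\mathcal K\mid\Phi_j(p)\le0\ (j\in I),\ \ \Phi_j(p)=0\ (j\notin I)\}.$$
*Its multiplier cone at $p=(x,y)\in\Omega$ is*
$$\Lambda_\Phi(p):=N_{\mathcal K}(x)\times N_{\mathcal K}(y)+\Big\{\sum_j\lambda_j\nabla\Phi_j(p)\ \Big|\ \lambda_j\ge0,\ \lambda_j\Phi_j(p)=0\ \ (j\in I)\Big\}.$$
*It is exact at $p$ if $\Lambda_\Phi(p)=\widehat N_\Omega(p)$. The least size of a reformulation that is exact at all points of $\Omega$ is $\rho(\mathcal K)$. The least size of one that is exact at all strictly complementary points is $\rho_0(\mathcal K)$.*

Clearly $\rho_0\le\rho$. The inclusion $\Lambda_\Phi(p)\subset\widehat N_\Omega(p)$ always holds: the regular normal cone is a convex cone, $\Omega\subset\mathcal K\times\mathcal K$, and each $\lambda_j\Phi_j$ is maximized over $\Omega$ at $p$. The multiplier cone of the classical formulation is
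$$\Lambda_0(p):=N_{\mathcal K}(x)\times N_{\mathcal K}(y)+\mathbb R_+(y,x).$$

The next result shows that Definition 3.1 agrees with the description in section 1.

**PROPOSITION 3.2.**

(a) *If $\Phi$ is exact at $(G(z^*),H(z^*))$, then the feasible point $z^*$ is a KKT point of the reformulated program if and only if it is S-stationary.*

(b) *If $\Phi$ is not exact at $p$, there is a $C^1$ function whose unique minimizer over $\Omega$ is $p$, and for which $p$ is S-stationary but not a KKT point.*

*Proof.* By the chain rule, the KKT condition is (2) with $(u,v)\in\Lambda_\Phi(G(z^*),H(z^*))$. This proves (a). For (b), take $\nu\in\widehat N_\Omega(p)\setminus\Lambda_\Phi(p)$. By [14, Theorem 6.11], some $C^1$ function with gradient $-\nu$ at $p$ has $p$ as its unique minimizer over $\Omega$. □

In (b) the map $(G,H)$ is the identity, so the linear independence constraint qualification of [18] holds.

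All our lower bounds start from the following observation.

**LEMMA 3.3.** *Let $\Phi$ be exact at $p=(x,y)$, and let $T\subset E$ be a subspace such that*
$$T\perp N_{\mathcal K}(x),\qquad(\tau,\tau)\in\widehat N_\Omega(p)\quad\forall\tau\in T.\tag{3}$$
*Then $D_x\Phi(p)$ is injective on $T$. It remains injective after any one inequality component is deleted.*

*Proof.* Let $\tau\in T$ satisfy $D_x\Phi_j(p)\tau=0$ for all $j$, except possibly for one $j_0\in I$. Changing the sign of $\tau$ if necessary, we may assume $D_x\Phi_{j_0}(p)\tau\le0$. Then $\langle u,\tau\rangle\le0$ for every $(u,v)\in\Lambda_\Phi(p)$. By exactness we may take $(u,v)=(\tau,\tau)$, so $\tau=0$. □

For $c\in\mathcal P$, the point $p=(c,e-c)$ is strictly complementary and $T=T_c\mathcal P$ satisfies (3). Indeed, the orthogonality follows from $\mathcal P\subset\mathcal K$, and $n_p(2\tau)=(\tau,\tau)$.

## 4. Strictly complementary points.

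Lemma 3.3 already gives $\rho_0\ge s(\mathcal P)$. The next lemma shows that excluding the interior of $\mathcal K\times\mathcal K$ costs one more equation, however this task is distributed among the equations.

**LEMMA 4.1.** *Let $M$ be a component of $\mathcal P$, and let $U\subset E\times E$ be an open convex set containing $M\times(e-M)$. Suppose that $\Psi:U\to\mathbb R^r$ is $C^1$ and satisfies the following conditions.*

(i) *$\Psi(c,e-c)=0$ for all $c\in M$.*

(ii) *$A_c:=D_x\Psi(c,e-c)|_{T_cM}$ is injective for all $c\in M$.*

(iii) *$\Psi$ has no zero in $Z:=U\cap\operatorname{int}(\mathcal K\times\mathcal K)$.*

*Then $s(M)\le r-1$.*

*Proof.* For $c\in M$, $\tau\in T_cM$, and small $t\in\mathbb R$, put
$$F(c,\tau,t):=A_c^T\,\Psi(\exp_c\tau+te,\ e-c+te)\in T_cM.$$
In local trivializations of $TM$, both $F$ and $D_\tau F$ are continuous. Also $F(c,0,0)=0$, and $D_\tau F(c,0,0)=A_c^TA_c$ is invertible. The implicit function theorem with continuous parameters $(c,t)$ gives locally unique small solutions $\tau$. By uniqueness and the compactness of $M$, there are a number $t>0$ and a continuous vector field $\tau(\cdot)$ with $F(c,\tau(c),t)=0$ on $M$.

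The point $q(c):=(\exp_c\tau(c)+te,\ e-c+te)$ lies in $Z$. Hence $\sigma(c):=\Psi(q(c))$ is nonzero, and by construction it is orthogonal to the range of $A_c$.

The map $\sigma:M\to\mathbb R^r\setminus\{0\}$ factors through the convex set $Z$, so it is homotopic to a constant. The hyperplanes $\sigma(c)^\perp$ form the pullback under $\sigma$ of a bundle over $\mathbb R^r\setminus\{0\}$. They therefore form a trivial bundle of rank $r-1$, and the maps $A_c$ embed $TM$ in it. □

**THEOREM 4.2.** *For every symmetric cone, $\rho_0(\mathcal K)=1+s(\mathcal P)$.*

*Proof.* Let $\Phi$ have size $r$ and be exact at all strictly complementary points. Fix a component $M$ of $\mathcal P$ and apply Lemma 3.3 at the points $(c,e-c)$, $c\in M$. There are two cases.

- $I\ne\emptyset$. After one fixed inequality is deleted, the remaining derivatives embed $TM$ in $M\times\mathbb R^{r-1}$.
- $I=\emptyset$. Lemma 4.1 applies with $\Psi=\Phi$ and $U=E\times E$, since $\Omega$ does not meet $\operatorname{int}(\mathcal K\times\mathcal K)$.

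In both cases $s(M)\le r-1$, which proves the lower bound.

For the upper bound, let $\tau_1,\dots,\tau_s$ be smooth spanning vector fields on $\mathcal P$, where $s=s(\mathcal P)$. Choose smooth functions $\chi_i\ge0$, $i\ge1$, with compact support in the open set of invertible elements, whose positivity sets cover that set. Choose $\epsilon_i>0$ so small that $\epsilon_i\chi_i$ and all the maps $\epsilon_i\chi_i\,\tau_k(c(\cdot))$ have $C^i$ norm at most $2^{-i}$. Then
$$t_k(\zeta):=\sum_i\epsilon_i\chi_i(\zeta)\,\tau_k(c(\zeta))$$
is smooth on $E$, and is a positive multiple of $\tau_k(c(\zeta))$ when $\zeta$ is invertible. The equations
$$\langle x,y\rangle=0,\qquad\langle t_k(x-y),\,x\circ y\rangle=0\quad(k=1,\dots,s)$$
form a reformulation $\Phi$ of size $s+1$.

Let $p=(x,y)$ be strictly complementary and put $c=c(x-y)$. Since $x\circ y=0$, the last $s$ gradients are $n_p(t_k(x-y))$, and they span $n_p(E_{1/2}(c))$. For $t\in E_1(c)\oplus E_0(c)$, the pair $(u,v)=n_p(t)$ lies in $E_0(c)\times E_1(c)$. For large $\mu$ we then have $u-\mu y\in N_{\mathcal K}(x)$ and $v-\mu x\in N_{\mathcal K}(y)$, so $(u,v)\in\Lambda_0(p)$. Thus $\Lambda_\Phi(p)\supset n_p(E)=\widehat N_\Omega(p)$. □

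## 5. Second-order cones.

In this section
$$\mathcal K=\mathcal K^{m_1}\times\cdots\times\mathcal K^{m_J},\qquad B:=\{i\mid m_i\ge3\},\qquad N:=\sum_{i\in B}(m_i-2).\tag{4}$$

**THEOREM 5.1.** *We have $\rho_0(\mathcal K)=N+1$ in each of the following cases.*

(i) *$B$ is empty.*

(ii) *$B=\{i\}$ and $m_i\in\{3,5,9\}$.*

(iii) *$|B|\ge2$ and $m_i$ is odd for some $i\in B$.*

*In all other cases $\rho_0(\mathcal K)=N+2$.*

*Proof.* The components of $\mathcal P$ of largest dimension are copies of $\prod_{i\in B}S^{m_i-2}$. Every other component $M$ is a product of spheres of total dimension at most $N-1$, so $s(M)\le N$. The result follows from Proposition 2.2 and Theorem 4.2. □

We now drop strict complementarity. Call $i$ a *boundary block* of $p=(x,y)\in\Omega$ if $m_i\ge2$ and the $i$th blocks of $x$ and $y$ are
$$a_i(1,w_i),\quad b_i(1,-w_i),\qquad\text{where }\|w_i\|=1,\quad a_i,b_i\ge0,\quad a_i+b_i>0.$$
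Let $V_p\subset E$ be the subspace whose $i$th block is $\{0\}\times w_i^\perp$ for boundary blocks and $\{0\}$ for the others. On a boundary block,
$$n_p((0,t))=\big((0,b_it),\,(0,a_it)\big)\qquad\text{for }t\perp w_i.\tag{5}$$
These are the normals that must be added to the classical multiplier cone.

**LEMMA 5.2.** *For every $p\in\Omega$, $\widehat N_\Omega(p)=\Lambda_0(p)+n_p(V_p)$.*

*Proof.* By (1), only the inclusion "$\subset$" needs proof. Both $\widehat N_\Omega$ and $\Lambda_0$ are products over the blocks; for $\Lambda_0$ this is shown in the proof of [18, Theorem 3.4]. We may therefore take $J=1$ and use the formulas in [18, Propositions 2.3 and 7.1]. They give $\widehat N_\Omega=\Lambda_0$ unless the block is a boundary block. The remaining cases are as follows.

- $a,b>0$. Here $\widehat N_\Omega(p)$ is a subspace of dimension $m$, and $\Lambda_0(p)=\mathbb R\hat x\times\mathbb R\hat y$ has dimension 2. By (5), the space $n_p(V_p)$ has dimension $m-2$ and meets $\Lambda_0(p)$ only at zero.
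- $a>0=b$. Here
$$\widehat N_\Omega(p)=\mathbb R_-\hat x\times\{v\mid\langle v,\hat x\rangle\le0\},\qquad\Lambda_0(p)=\mathbb R_-\hat x\times(-\mathcal K+\mathbb R_+x).$$
If $\langle v,\hat x\rangle\le0$, then $v=\alpha x+\beta\hat x+(0,t)$ with $\beta\le0$ and $t\perp w$. The first two terms sum to an element of $-\mathcal K+\mathbb R_+x$, and (5) supplies the third.
- $b>0=a$. Exchange $x$ and $y$ in the previous case. □

For $d\in\{2,4,8\}$, identify $\mathbb R^d$ with the complex numbers, quaternions, or octonions. Let $R_1,\dots,R_{d-1}$ be the right multiplications by the standard imaginary units. These maps are skew-symmetric, and $R_1w,\dots,R_{d-1}w$ is a basis of $w^\perp$ for every $w\ne0$.

**THEOREM 5.3.** *Let $\ell$ be the number of indices $i$ with $m_i\notin\{1,2,3,5,9\}$. Then*
$$N+1+\min\{\ell,1\}\ \le\ \rho(\mathcal K)\ \le\ N+1+\ell.$$
*The upper bound is given by a system of bilinear equations.*

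*Proof.* *Upper bound.* Impose $\langle x,y\rangle=0$. For each $i\in B$, write the $i$th blocks of $x$ and $y$ as $(x_1,x_2)$ and $(y_1,y_2)$, and add the following equations.

- If $m_i\in\{3,5,9\}$, add $\langle R_kx_2,y_2\rangle=0$ for $k=1,\dots,m_i-2$. At a boundary block the gradients are $((0,b_iR_kw_i),(0,a_iR_kw_i))$.
- Otherwise add the $m_i-1$ equations $x_1y_2+y_1x_2=0$. Their gradients span $n_p(\{0\}\times\mathbb R^{m_i-1})$.

All $N+1+\ell$ equations hold on $\Omega$. By (5), the span of their gradients contains $n_p(V_p)$. Lemma 5.2 gives exactness at every point.

*Lower bound.* For $\ell=0$, use Theorem 5.1. Otherwise suppose that $m_1\notin\{1,2,3,5,9\}$, and let $\Phi$ have size $r$ and be exact everywhere. We isolate the first cone by letting its block approach the vertex.

Write $E=\mathbb R^{m_1}\times E'$ and $e=(e_1,e')$. Let $M\cong S^{m_1-2}$ be the sphere of idempotents in the first factor, so that $s(M)=m_1-1$. Fix an idempotent $c'$ of $E'$ at which the manifold of idempotents has a tangent space $T'$ of dimension $N':=N-(m_1-2)$. It suffices to prove that
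$$s(M)\le r-1-N'.\tag{6}$$

For $\epsilon\ge0$ and $c\in M$, put
$$p(\epsilon,c):=\big((\epsilon c,\,c'),\ (\epsilon(e_1-c),\,e'-c')\big)\in\Omega.$$
For $\epsilon>0$, condition (3) holds with $T=T_cM\times T'$, since $n_p((2\tau/\epsilon,2\tau'))=((\tau,\tau'),(\tau,\tau'))$. The point $p_0:=p(0,c)$ does not depend on $c$, and there (3) holds with $T=\{0\}\times T'$. We distinguish two cases.

- $I\ne\emptyset$. Delete one inequality to obtain $\Phi'$, with values in $\mathbb R^{r-1}$. By Lemma 3.3, the maps
$$C:=D_x\Phi'(p_0)|_{T'},\qquad A_{\epsilon,c}:=D_x\Phi'(p(\epsilon,c))|_{T_cM\times T'}\quad(\epsilon>0)$$
are injective. Fix $\epsilon>0$ so small that $C^TA_{\epsilon,c}|_{T'}$ is invertible for all $c$. There are then linear maps $L_c:T_cM\to T'$, continuous in $c$, with $C^TA_{\epsilon,c}(\tau,L_c\tau)=0$. The injective maps $\tau\mapsto A_{\epsilon,c}(\tau,L_c\tau)$ take values in the fixed space $\ker C^T$, of dimension $r-1-N'$. This proves (6).

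- $I=\emptyset$. The map $C:=D_x\Phi(p_0)|_{T'}$ is injective by Lemma 3.3. For $(\xi,\eta)$ in a small ball about the origin of $\mathbb R^{m_1}\times\mathbb R^{m_1}$, the implicit function theorem gives a unique small $\theta(\xi,\eta)\in T'$, of class $C^1$, such that
$$\Psi(\xi,\eta):=\Phi\big((\xi,\exp_{c'}\theta(\xi,\eta)),\ (\eta,e'-c')\big)\in\ker C^T.$$
Here $\dim\ker C^T=r-N'$. If $(\xi,\eta)$ is a complementary pair, uniqueness gives $\theta=0$ and $\Psi=0$. If $\xi,\eta\in\operatorname{int}\mathcal K^{m_1}$, the argument of $\Phi$ lies in $(\mathcal K\times\mathcal K)\setminus\Omega$, so $\Psi\ne0$. For small $\epsilon>0$ and $\tau\in T_cM$,
$$D_\xi\Psi(\epsilon c,\epsilon(e_1-c))\,\tau=D_x\Phi(p(\epsilon,c))\,(\tau,D_\xi\theta\,\tau),$$
which is nonzero for $\tau\ne0$ by Lemma 3.3. Thus Lemma 4.1 applies to $\Psi(\epsilon\,\cdot)$ for small $\epsilon$, and it gives (6). □

**COROLLARY 5.4.** *We have $\rho(\mathcal K^m)=\rho_0(\mathcal K^m)=m-1$ for $m\in\{2,3,5,9\}$. For all other $m$, both numbers equal $m$.*

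*Proof.* Take $J=1$ in Theorems 5.1 and 5.3. □

In a normed division algebra, the real part of $\overline{x_2}\,y_2$ is $\langle x_2,y_2\rangle$ and its imaginary components are $\langle R_kx_2,y_2\rangle$. The optimal system in the four exceptional dimensions is therefore $x_1y_1+\overline{x_2}\,y_2=0$.

*Example 1* (points without strict complementarity cost a constraint). For $\mathcal K=\mathcal K^3\times\mathcal K^4$ we have $N=3$ and $\ell=1$. Theorem 5.1 gives $\rho_0=4$, whereas Theorem 5.3 gives $\rho=5$.

*Example 2* (coupling two cones saves a constraint). For $\mathcal K=\mathcal K^4\times\mathcal K^6$, Theorem 5.3 gives $8\le\rho\le9$. Let $d,\psi\in\mathbb R^3\times\mathbb R^5=\mathbb R^8$ be obtained from $x-y$ and $x\circ y$, respectively, by deleting the first coordinate of each block. Impose
$$\langle x,y\rangle=0,\qquad\langle R_kd,\psi\rangle=0\quad(k=1,\dots,7).$$
On a boundary block, $d$ equals $(a_i+b_i)w_i$. So if $V_p\ne\{0\}$, then $d\ne0$ and $V_p\subset d^\perp=\operatorname{span}\{R_kd\}$, where $\mathbb R^8$ is regarded as a subspace of $E$. The last seven gradients are $n_p(R_kd)$. By Lemma 5.2 the system is exact everywhere, and $\rho=8$.

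Thus the upper bound in Theorem 5.3 is not always sharp when $\ell\ge2$. We leave the general value of $\rho$ in that range open.

## 6. Semidefinite cones.

The largest component of $\mathcal P$ now has dimension $\lfloor n^2/4\rfloor$, but about twice as many vector fields are needed to span its tangent spaces. The bundle decomposition and characteristic class computation below come from the immersion theory of Grassmannians [7, 10]. We include the details for completeness.

**THEOREM 6.1.** *For every $n\ge1$, $\rho(\mathcal S^n_+)=\rho_0(\mathcal S^n_+)=n(n-1)/2+1$. An optimal reformulation consists of $\langle X,Y\rangle=0$ and the equations $(XY-YX)_{ij}=0$, $i<j$.*

*Proof.* The case $n=1$ is Corollary 5.4 with $m=1$, so let $n\ge2$.

*Upper bound.* Since $XY=0$ on $\Omega$, the stated equations form a reformulation. Orthogonal conjugation preserves $\Omega$ and the span of these equations. We may thus assume $X=\operatorname{diag}(x_i)$ and $Y=\operatorname{diag}(y_i)$. Let $\alpha,\beta,\gamma$ be the index sets on which $x_i>0$, $x_i=y_i=0$, and $y_i>0$, respectively.

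Take $(U,V)\in\widehat N_\Omega(X,Y)$. The pair $(QXQ^T,Q^{-T}YQ^{-1})$ belongs to $\Omega$ for every invertible $Q$. Differentiating at the identity gives $XU=VY$, that is,
$$U_{\alpha\alpha}=0,\quad U_{\alpha\beta}=0,\quad V_{\beta\gamma}=0,\quad V_{\gamma\gamma}=0,\quad x_iU_{ij}=y_jV_{ij}\ \ (i\in\alpha,\ j\in\gamma).\tag{7}$$
Adding a positive semidefinite $\beta\beta$ block to one of $X,Y$ also preserves membership in $\Omega$. Hence $U_{\beta\beta}\preceq0$ and $V_{\beta\beta}\preceq0$.

For skew-symmetric $W$, the gradient of $\operatorname{tr}(W(XY-YX))$ has entries
$$\big((y_i-y_j)W_{ij},\ (x_j-x_i)W_{ij}\big).$$
Choose $W$ with zero diagonal blocks and with
$$W_{ij}=-V_{ij}/x_i\quad(i\in\alpha,\ j\notin\alpha),\qquad W_{ij}=-U_{ij}/y_j\quad(i\in\beta,\ j\in\gamma).$$
By (7), subtracting this gradient from $(U,V)$ leaves
$$\big(\operatorname{diag}(0,U_{\beta\beta},U_{\gamma\gamma}),\ \operatorname{diag}(V_{\alpha\alpha},V_{\beta\beta},0)\big).$$
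Subtracting a large multiple of $(Y,X)$ from this pair gives an element of $N_{\mathcal K}(X)\times N_{\mathcal K}(Y)$. The reformulation is therefore exact everywhere.

*Lower bound.* Put $k=\lfloor n/2\rfloor$ and $l=n-k$. Let $M$ be the Grassmannian of $k$-planes in $\mathbb R^n$, with tautological bundle $\xi$. By Theorem 4.2 it suffices to show that $s(M)\ge\binom n2$. Since $TM\cong\xi\otimes\xi^\perp$, we have
$$TM\oplus\nu\cong M\times\textstyle\bigwedge^2\mathbb R^n,\qquad\nu:=\bigwedge^2\xi\oplus\bigwedge^2\xi^\perp.$$
The rank of $\nu$ is $d:=\binom n2-kl$. We claim that its top Stiefel–Whitney class $w_d(\nu)$ is nonzero.

Write $\sigma_\lambda$ for the Schur polynomial of a partition $\lambda$, evaluated in the Stiefel–Whitney roots of a bundle. The splitting principle and the identity $\prod_{i<j\le k}(t_i+t_j)=\sigma_{(k-1,\dots,1,0)}(t)$ [12, Chapter I, §3] give
$$w_k(\xi)\,w_{\rm top}(\textstyle\bigwedge^2\xi)=\sigma_{(k,k-1,\dots,1)}(\xi),\qquad w_{\rm top}(\bigwedge^2\xi^\perp)=\sigma_{(l-1,\dots,1,0)}(\xi^\perp).$$
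Since $w(\xi)w(\xi^\perp)=1$, the Jacobi–Trudi identities give $\sigma_\lambda(\xi^\perp)=\sigma_{\lambda'}(\xi)$ modulo 2, where $\lambda'$ is the conjugate partition. A staircase partition is its own conjugate, so
$$w_k(\xi)\,w_d(\nu)=\sigma_{(k,\dots,1)}(\xi)\;\sigma_{(l-1,\dots,1,0)}(\xi).$$
Because $l\in\{k,k+1\}$, these two partitions are complementary in the $k\times l$ rectangle. The product of complementary Schubert classes is the nonzero element of $H^{kl}(M;\mathbb Z/2)$ [2]. This proves the claim.

By the definition of $s(M)$, there is a bundle $\nu'$ of rank $s(M)-kl$ such that $TM\oplus\nu'$ is trivial. The Whitney product formula [13] gives $w(\nu')=w(TM)^{-1}=w(\nu)$. Thus $w_d(\nu')\ne0$, so $s(M)-kl\ge d$, as required. □

## 7. Failure of the KKT condition on open sets.

We return to the product (4). Proposition 3.2 provides one bad objective for each reformulation that is not exact. We now determine which sizes force the failure to persist under perturbation. For $q\in E\times E$, consider the nearest point problem

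$$(\mathrm{MP}_q)\qquad\min\ \tfrac12\|p-q\|^2\quad\text{s.t.}\quad p\in\Omega.$$

Its minimizers are S-stationary, and the KKT condition reads $q-p\in\Lambda_\Phi(p)$.

**THEOREM 7.1.** *Let $\mathcal K$ be given by (4), with $N\ge1$.*

(a) *For every reformulation of size $r\le N$, there is a nonempty open set of $q$ for which $(\mathrm{MP}_q)$ has a unique minimizer, and this minimizer is strictly complementary but is not a KKT point.*

(b) *There is a reformulation by $N+1$ bilinear equations such that, for almost every $q$, the minimizer of $(\mathrm{MP}_q)$ is unique and is a KKT point.*

*Proof.* (a) Let $\Sigma$ be the set of strictly complementary points at which every $i\in B$ is a boundary block. It is a smooth manifold, open in $\Omega$, and the spaces $V_p$ form a bundle of rank $N$ over it. Put $A_p:=D_x\Phi(p)|_{V_p}$, and let $\pi_p(u,v)$ be the orthogonal projection of $u$ onto $V_p$.

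By (5), $\pi_p$ maps $\widehat N_\Omega(p)$ onto $V_p$. Since $N_{\mathcal K}(x)\perp V_p$, any $\nu\in\Lambda_\Phi(p)$ with multiplier $\lambda$ satisfies $\pi_p\nu=A_p^T\lambda$. Restrict $p$ to the nonempty open subset of $\Sigma$ on which $A_p$ has its largest rank.

- The rank is less than $N$. Then the ranges of $A_p^T$ form a proper subbundle. Let $\mathcal O$ consist of the pairs $(p,\nu)$ with $\nu\in\widehat N_\Omega(p)$ and $\pi_p\nu$ outside that subbundle.
- The rank is $N$. Then $r=N$ and $A_p$ is invertible. Suppose that all constraints were equalities. Adding $(te,te)$ to $p$ and adjusting the directions $w_i$ of $x$ on their spheres, the implicit function theorem would give a zero of $\Phi$ in $\operatorname{int}(\mathcal K\times\mathcal K)$ for small $t>0$. This is impossible, so there is some $j\in I$. Let $\mathcal O$ consist of the pairs with $\nu\in\widehat N_\Omega(p)$ and $(A_p^{-T}\pi_p\nu)_j<0$.

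In both cases $\mathcal O$ is a nonempty open subset of the normal bundle of $\Sigma$. It is invariant under positive scaling of $\nu$, and $\nu\notin\Lambda_\Phi(p)$ throughout $\mathcal O$. Locally in $p$ and for small $\nu$, the map $(p,\nu)\mapsto p+\nu$ is a diffeomorphism onto an open set, and $p$ is the unique nearest point of $\Omega$ to $p+\nu$. This proves (a).

(b) Impose $\langle x,y\rangle=0$ and, for each $i\in B$, the first $m_i-2$ of the equations $x_1y_2+y_1x_2=0$ in block $i$. On a boundary block, $n_p((0,w_i))$ is the $i$th block of $(-y,x)$. Both this vector and its negative belong to $\Lambda_0(p)$.

If the last coordinate of $w_i$ is nonzero, then $w_i$ and the first $m_i-2$ coordinate vectors span $\mathbb R^{m_i-1}$. By Lemma 5.2, the reformulation is exact at $p$ whenever this holds for every boundary block $i\in B$.

The nearest point is unique for almost every $q$. The group $\prod_{i\in B}O(m_i-1)$ acts by isometries that preserve $\Omega$ and rotate the directions $w_i$. If $q$ has a unique nearest point, then almost every rotation of $q$ has a nearest point at which all the relevant last coordinates are nonzero. Fubini's theorem gives the assertion. □

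The classical formulation has size 1, so part (a) applies to it as soon as one cone has dimension at least 3. By [18, Theorem 3.4], that formulation then fails to be Clarke calm at the minimizer for an open set of these strongly convex quadratic objectives, even though the linear independence constraint qualification holds.
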